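# How Fast Can a Crowd Learn by Imitation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how quickly a population that sees only past winning numbers learns to play the lowest unique positive integer (LUPI) game. The number of players is Poisson with mean $n$, and there are $K\ge n$ numbers. Players reinforce a window around each winning number and choose in proportion to accumulated reinforcement. Suppose that the similarity function is positive definite, that the window has width $n/(\sqrt T\log n)$, and that initial attractions have total weight one, with at least order $1/n$ on each of the first $n$ numbers. We prove that after $T$ rounds the expected total variation distance from equilibrium is $O(T^{-1/4}\sqrt{\log T})$, uniformly in $K$ and in all $n$ at least of order $T^2$. As $n\to\infty$, the time-averaged distance is of order $T^{-1/2}$ up to logarithms. No window and no sequence of announced winners can beat this order. Positive definiteness is necessary: for every other continuous, symmetric, single-peaked window, some initial conditions keep a large population away from equilibrium for a time exponential in the inverse relative window width.

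JEL CLASSIFICATION: C72, C73, D83.
KEYWORDS: Learning; Imitation; Speed of convergence; Similarity; Mixed equilibrium; Poisson game.

## 1 Introduction

In many competitions the public learns what the winner did and nothing else. If there are thousands of competitors and thousands of possible actions, one might expect such feedback to be of little use. The Swedish LUPI lottery suggests otherwise. About 50,000 integers were submitted each day, and the prize went to the lowest one that was submitted exactly once. The equilibrium mixes over more than 5,000 numbers. After only 49 days, the overlap between play and equilibrium had risen from about one half to about four fifths (Östling, Wang, Chou and Camerer, 2011; Mohlin, Östling and Wang, 2012).

Mohlin, Östling and Wang (2012, 2020) attribute this to imitation of numbers that are similar to previous winners. They fit such a model to the data, and they relate imitation *without* similarity to the replicator dynamic. That relation is asymptotic in time, so it cannot tell us why a few dozen rounds should be enough. Pigolotti, Bernhardsson, Juul, Galster and Vivo (2012) find numerically that the replicator dynamic slows down as the population grows, and they question whether a large population can find the equilibrium in any realistic time.

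In this paper we prove that similarity-based imitation can do so in a number of rounds that does not grow with the number of players or strategies. We work directly with the stochastic process, under the proportional choice rule. Let $L=n/\log n$, which is roughly the length of the interval on which the equilibrium is concentrated, and let $W$ be the window size. Assume that there are at least $n$ numbers and that none of the first $n$ is initially extremely unlikely. The error after $T$ rounds is then governed by

$$\frac WL+\frac{L}{WT}.$$

There are three main results.

* **Speed** (Proposition 1). If the similarity function is positive definite, as the triangular window of Mohlin et al. is, then the expected distance from equilibrium is at most the square root of this quantity. In large populations the time-averaged distance is at most the quantity itself. Both bounds hold up to constants, logarithms and explicit correction terms.
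* **Optimality** (Proposition 2). A teacher who knows the equilibrium, and may announce any winning numbers she likes, cannot improve the time-averaged bound by more than logarithmic factors over horizons up to $\sqrt n$.
* **Shape** (Proposition 3). If the similarity function is not positive definite, then from some initial conditions a large population stays far from equilibrium for a time exponential in $L/W$. Replacing the triangle by a parabola is enough to cause this.

The mechanism is the following. A number chosen by many more than $\log n$ players is almost never unique, while a long stretch of less crowded numbers almost always contains a unique one. The winning number therefore tends to reveal the first place where there are too few players, and imitation sends players there. A larger population makes this signal more precise. Positive definiteness ensures that the successive corrections even out.

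There is a literature on the speed of learning in games. Hart and Mansour (2010) show that uncoupled procedures may need time exponential in the number of players. Kreindler and Young (2013) and Arieli and Young (2016) give conditions for convergence times that are bounded in the population size, for a fixed set of strategies. Here the equilibrium spreads over an unbounded number of strategies, and the feedback is one integer per round. The similarity window is due to Sarin and Vahid (2004). Mertikopoulos and Sandholm (2024) study the long-run behavior of a different, partition-based, model of similarity. We know of no earlier finite-time bound for imitation in LUPI.

Two ideas come from other fields. The quadratic expansion that starts the proof of Lemma 4 is familiar from approachability (Blackwell, 1956) and kernel herding (Chen, Welling and Smola, 2010). The closest version is in Brown and Steinerberger (2019), who note that it suffices to put each new point where the sum of earlier kernels is below average. In our setting the points are random outcomes of a game and nobody is told the target. The link between clustering and a negative Fourier transform is known from ecological competition models (Pigolotti, López and Hernández-García, 2007).

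## 2 The LUPI Game

The number of players is Poisson with mean $n\ge3$. Each picks a number in $\{1,\dots,K\}$, where $K\ge n$. Whoever picks the lowest unique number earns 1 and everyone else earns 0. Appendix A treats a fixed number of players.

Let $p$ be the population strategy, $x_k=np_k$, and $g(x)=xe^{-x}$. Numbers are unique independently of one another, with probabilities $g(x_k)$. Let $u$ be the winning number, with $u=\infty$ if there is none. Then

$$Q_k:=\Pr(u>k)=\prod_{i\le k}(1-g(x_i)),\qquad \Pr(u=k)=Q_{k-1}g(x_k),\tag{1}$$

and the payoff to number $k$ is $Q_{k-1}e^{-x_k}$.

The game has a unique equilibrium $p^*$, and it has full support (Östling et al., 2011, Proposition 1). Let $Q^*_k$ be the equilibrium value of $Q_k$, and write

$$y_k=np_k^*,\qquad P_k^*=\sum_{i\le k}p_i^*,\qquad F_k=1-Q_k^*,\qquad L=\frac n{\log n}.$$

The following is a form of the known equilibrium recursion.

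**Lemma 1** *The sequence $y_k$ is decreasing, and for some $\tau\in[1,2]$,*

$$e^{y_k}=(n+\tau)Q^*_{k-1},\qquad F_k=\frac{n}{n+\tau}P_k^*.\tag{2}$$

*In particular, $p_k^*\le\log(n+2)/n\le2/L$ and $0\le P_k^*-F_k\le2/n$.*

**Proof.** Indifference gives $e^{y_k}=e^{y_1}Q^*_{k-1}$. Hence $y_k$ decreases and $e^{y_1}(Q^*_{k-1}-Q^*_k)=y_k$. Summing gives $e^{y_1}F_k=nP_k^*$. At $k=K$ this reads $e^{y_1}=n+\tau$, with $\tau=e^{y_K}-y_K$. Finally, $y_K\le n/K\le1$. Q.E.D.

We use the total variation distance $\|p-p^*\|=\sum_k(p_k^*-p_k)^+$, which is one minus the overlap of the two distributions.

## 3 Learning Theory

### 3.1 Similarity-Based Imitation

A *similarity function* is a continuous, even function $\varphi:\mathbb R\to[0,1]$ that is non-increasing on $[0,\infty)$, with $\varphi(0)=1$ and $\varphi(1)=0$. Throughout, $C$ denotes a positive constant that depends only on $\varphi$ and may change from line to line.

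For an integer window size $1\le W\le L$, define

$$\kappa(i)=\frac{\varphi(i/W)}{\sum_{j\in\mathbb Z}\varphi(j/W)},\qquad \gamma_k(u)=\frac{\kappa(k-u)}{\sum_{i=1}^K\kappa(i-u)},\qquad\gamma_k(\infty)=0.$$

Thus $\kappa\le C/W$, $\kappa(i)=0$ for $|i|\ge W$, and $\gamma_k(u)\ge\kappa(k-u)$.

By Bochner's theorem, $\varphi$ is *positive definite* if and only if $\hat\varphi(\omega)=\int\varphi(v)\cos(\omega v)\,dv\ge0$ for all $\omega$. The triangular (Bartlett) function $(1-|v|)^+$ is an example. In that case $\kappa$ is a positive definite probability distribution on $\mathbb Z$, so its Fourier series takes values in $[0,1]$. Hence

$$0\le\|\kappa*v\|_2^2\le\langle v,\kappa*v\rangle\le\|v\|_2^2\qquad\text{for all }v\in\ell^2(\mathbb Z).\tag{3}$$

**Updating rule.** Initial attractions $A_k(0)\ge0$ have total weight $a>0$. If $u_t$ is the winning number in round $t=0,1,\dots$, then

$$A_k(t+1)=A_k(t)+\gamma_k(u_t)+c,$$

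where $c\ge0$ is a constant.

**Choice rule.** In round $t$ everyone plays $p_k(t)=A_k(t)/m_t$, where $m_t=\sum_kA_k(t)$.

This is the similarity-based global proportional imitation model of Mohlin et al. (2012). Let $d(t)=\|p(t)-p^*\|$, and let $\bar d(T)$ be the average of $d(t)$ over $T/2\le t<T$.

A number that nobody tries cannot win. For a horizon $T$ we therefore assume

$$A_k(0)+ct\ge n^{-3/2}(a+t)\qquad\text{for all }k\le n\text{ and }t\le T.\tag{4}$$

If $a=1$, $c=0$ and $A_k(0)\ge\alpha/n$ for $k\le n$, this holds whenever $T+1\le\alpha\sqrt n$. If $c\ge n^{-3/2}$ and $A_k(0)\ge an^{-3/2}$, it holds for every $T$. Our bounds are expressed in terms of

$$\eta=\frac WL+\frac L{WT}+\frac aT+Kc+n^{-1/4},\qquad\Lambda=\log\frac1\eta.\tag{5}$$

### 3.2 Preliminary Estimates

In Lemmata 2–5 we assume (4), and that $\eta$ is below a sufficiently small absolute constant. In particular $n$ is large, $1\le\Lambda\le\frac14\log n$, $\eta T\ge2\sqrt T$, and $m_T\le(1+\eta)T$.

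Let $b_0$ be the largest $k$ with $Q_k^*\ge\eta$. Since $Q_k^*\ge Q^*_{k-1}/2$ and $Q_K^*\le2/n$, we have $Q^*_{b_0}\le2\eta$. By (1) and (2),

$$y_k\ge\tfrac34\log n\ \ (k\le b_0),\qquad b_0\le\tfrac43L,\qquad1-P^*_{b_0}\le2\eta,\qquad\sum_{k\le b_0}g(y_k)\le\Lambda.\tag{6}$$

Since $m_t\le2(a+t)$, condition (4) gives $x_k(t)\ge n^{-1/2}/2$ for $k\le n$. At least $n/2-1$ of these numbers have $x_k(t)\le2$. So in each round the conditional probability of having no winner is at most $e^{-\sqrt n/40}\le1/n$. If $J$ is the number of rounds before $T$ without a winner, then

$$\mathbb EJ\le T/n,\qquad m_t\ge t-J,\qquad\mathbb E|m_t-t|\le2\eta T\qquad(t\le T).\tag{7}$$

Write $\xi_k=x_k-y_k$ for the excess crowding at $k$. Let $\xi_k^-=\max\{-\xi_k,0\}$ and $\rho_k=1-1/y_k$.

**Lemma 2** *For $k\le b_0$ and $x_k\ge n^{-1/2}/2$,*

$$g(y_k)-g(x_k)\le\rho_kg(y_k)\xi_k,\tag{8}$$

$$g(x_k)\xi_k\le\frac{g(y_k)-g(x_k)}{\rho_k}-\frac14g(y_k)(\xi_k^-)^2.\tag{9}$$

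**Proof.** Drop the subscript. Inequality (8) says that $g$ lies above its tangent at $y$. This holds on $[2,\infty)$, where $g$ is convex. It holds at $n^{-1/2}/2$, because the tangent is at most $y^2e^{-y}\le4n^{-3/4}\log^2n$ on $[0,\infty)$. It holds in between by concavity.

Next, $g(y)/g(x)=(y/x)e^\xi\ge e^{\rho\xi}$, so

$$g(y)-g(x)-\rho\xi g(x)\ge g(x)(e^{\rho\xi}-1-\rho\xi)\ge0.$$

If $v=-\rho\xi>0$, then $g(x)\ge g(y)(1+v)$ by (8), and $e^{-v}-1+v\ge v^2/(2+v)$. The middle expression is then at least $g(y)v^2/2$. Divide by $\rho$ and use $\rho\ge1/2$. Q.E.D.

### 3.3 Low Numbers Win Often Enough

Let $N_k(t)$ count the rounds $s<t$ with $u_s\le k$. Under equilibrium play its mean would be $tF_k$. We show that it never falls far below this level, whatever the shape of $\varphi$.

**Lemma 3** *There is a random variable $B\ge0$, with $\mathbb EB\le C\eta\Lambda T$, such that*

$$X_k(t):=N_k(t)-tF_k+B\ge0\qquad\text{for all }k\le b_0,\ t\le T.$$

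**Proof.** Generate the process from independent uniform variables $U_s$, letting $u_s$ be the least $k$ with $U_s\le1-Q_k(s)$. Define

$$Y=\max_{t\le T}\ \sup_{v\in[0,1]}\big|\#\{s<t:U_s\le v\}-tv\big|.$$

The inner supremum is a submartingale in $t$. At $t=T$ it exceeds $z$ with probability at most $2e^{-2z^2/T}$ (Massart, 1990), so its second moment is at most $T$. Doob's inequality gives $\mathbb EY\le2\sqrt T\le\eta T$.

Put $\Delta=2Y+10\eta T$ and

$$D_k(t)=m_tP_k^*-\sum_{i\le k}A_i(t)=-\frac{m_t}n\sum_{i\le k}\xi_i(t),\qquad z_k=\frac{y_k-1}{e^{y_k}-y_k}.$$

The function $(y-1)/(e^y-y)$ decreases for $y\ge2$, so $z_k$ increases for $k\le b_0$. By (2), $z_k/z_1\le Q_1^*/Q_k^*\le1/\eta$. We prove by induction on $k\le b_0$ that

$$D_k(t)\le\Delta\big(1+\log(z_k/z_1)\big)\qquad\text{for all }t\le T.\tag{10}$$

This is clear if $t=0$, since $D_k(0)\le a$. It is also clear if $k\le W$, since then $D_k(t)\le m_TWp_1^*\le4\eta T$.

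Now let $k=b+W$ with $b\ge1$. Call round $s$ *crowded* if $Q_b(s)>Q_b^*$. In a crowded round, (8) gives

$$0<\log\frac{Q_b(s)}{Q_b^*}\le\sum_{i\le b}\frac{g(y_i)-g(x_i(s))}{1-g(y_i)}\le\sum_{i\le b}z_i\xi_i(s).$$

Summation by parts and the inductive hypothesis yield

$$z_bD_b(s)<\sum_{i<b}(z_{i+1}-z_i)D_i(s)\le\Delta\int_{z_1}^{z_b}\Big(1+\log\frac z{z_1}\Big)dz=\Delta z_b\log\frac{z_b}{z_1}.$$

Let $\sigma$ be the last crowded round before $t$, or $0$ if there is none. In both cases $D_b(\sigma)\le a+\Delta\log(z_b/z_1)$.

For $\sigma<s<t$, the event $U_s\le F_b$ implies $u_s\le b$, and then the whole window lies at or below $k$. This event occurs at least $(t-\sigma-1)F_b-2Y$ times. Meanwhile $m_t-m_\sigma\le(1+Kc)(t-\sigma)$. By Lemma 1,

$$D_k(t)\le D_b(\sigma)+m_TWp_1^*+T(Kc+2/n)+1+2Y\le\Delta\log(z_b/z_1)+\Delta.$$

This proves (10).

A winner above $k$ does not reinforce numbers at or below $k-W$. So for $W<k\le b_0$,

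$$N_k(t)+a+Kct\ge m_tP^*_{k-W}-D_{k-W}(t)\ge tF_k-2\eta T-J-(1+\Lambda)\Delta.$$

For $k\le W$ we have $tF_k\le2\eta T$. Hence $B=(1+\Lambda)\Delta+J+3\eta T$ has the required properties. Q.E.D.

### 3.4 Winners Spread Out

We now use the fact that crowded numbers rarely win. Fix $b\le b_0$. Let $M(k)$ be the number of wins of $k$ before round $T$ if $1\le k\le b$, and zero otherwise. Let $q(k)=p^*_{\max\{k-W,1\}}$ for $-W<k\le b+W$, and zero otherwise. Since $p^*$ is decreasing,

$$\kappa*q\ge p^*\ \text{ on }\{1,\dots,b\},\qquad\|q\|_2^2=\sum_{k\le b}(p_k^*)^2+2W(p_1^*)^2.\tag{11}$$

Define

$$V_b=\langle M-Tq,\ \kappa*(M-Tq)\rangle,\qquad\mathcal X_b=\mathbb E\sum_{t=1}^TX_b(t),$$

$$\mathcal R_b=\mathbb E\sum_{s<T}m_s\sum_{k\le b}1\{u_s\ge k\}\,g(y_k)\,\xi_k^-(s)^2.$$

**Lemma 4** *If $\varphi$ is positive definite, then for every $b\le b_0$ each of $L\,\mathbb EV_b$, $\mathcal X_b$ and $\mathcal R_b/\log n$ is at most $C\eta\Lambda T^2$.*

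**Proof.** Adding the winners one at a time gives

$$\langle M,\kappa*M\rangle\le T\kappa(0)+2\sum_{s<T:\,u_s\le b}A_{u_s}(s).\tag{12}$$

Let $f(u)=y_u$ for $u\le b$, and $f(u)=0$ otherwise. Let $\bar f$ be the mean of $f(u)$ under equilibrium play. By (2), it differs from $\sum_{k\le b}y_kp_k^*$ by at most $2y_1/n$. Expand $V_b$ and use (3), (11), (12) and $nA_k(s)=m_s(y_k+\xi_k(s))$. We get

$$\frac n2V_b\le\sum_{s<T}\Big[(m_s-T)f(u_s)+m_s\xi_{u_s}(s)1\{u_s\le b\}\Big]+\frac{T^2}2\bar f+C\eta T^2\log n.\tag{13}$$

The next step bounds the crowding at the winning number by a function of its location alone. Define

$$\ell(u)=\sum_{k\le\min\{u,b\}}\frac{g(y_k)}{\rho_k}-\frac{1\{u\le b\}}{\rho_u},$$

where the last term is zero for $u>b$. Let $\mathbb E_s$ denote expectation given the history before round $s$. By (1),

$$\mathbb E_s\,\ell(u_s)=\sum_{k\le b}Q_{k-1}(s)\frac{g(y_k)-g(x_k(s))}{\rho_k}.$$

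In particular, $\ell$ has mean zero under equilibrium play. Multiplying (9) by $Q_{k-1}(s)$ and summing over $k\le b$ gives

$$\mathbb E_s\big[\xi_{u_s}(s)1\{u_s\le b\}\big]\le\mathbb E_s\,\ell(u_s)-\frac14\sum_{k\le b}Q_{k-1}(s)g(y_k)\xi_k^-(s)^2.\tag{14}$$

The function $\ell$ is non-decreasing. Indeed $\ell(b+1)-\ell(b)=1/\rho_b$. For $k<b$ we have $y_k-y_{k+1}=-\log(1-g(y_k))\le2g(y_{k+1})$, so

$$\frac1{\rho_{k+1}}-\frac1{\rho_k}=\frac{y_k-y_{k+1}}{(y_k-1)(y_{k+1}-1)}\le\frac{g(y_{k+1})}{\rho_{k+1}}.$$

By (6), the total increase of $\ell$ is at most $(\Lambda+1)/\rho_b\le\frac13\log n$. This also bounds $|\ell|$.

Take expectations in (13), apply (14), and use (7) to replace $m_s$ by $s$ in the terms involving $f$ and $\ell$. Since $\sum_{s<T}(T-s)\ge T^2/2$,

$$\frac n2\mathbb EV_b+\frac14\mathcal R_b+\mathbb E\sum_{s<T}(T-s)(f(u_s)-\bar f)\le\mathbb E\sum_{s<T}s\,\ell(u_s)+C\eta T^2\log n.\tag{15}$$

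If a function $\psi$ is constant on $\{u>b\}$ and has equilibrium mean $\bar\psi$, summation by parts gives

$$\sum_{s<t}(\psi(u_s)-\bar\psi)=\sum_{k\le b}(\psi(k)-\psi(k+1))(X_k(t)-B).$$

Apply this to the non-increasing function $f$ and sum over $t=1,\dots,T$. Since every $X_k$ is non-negative,

$$\sum_{s<T}(T-s)(f(u_s)-\bar f)\ge y_b\sum_{t=1}^TX_b(t)-y_1TB.$$

Apply it also to $\ell$, writing $s=T-(T-s)$:

$$\sum_{s<T}s\,\ell(u_s)=\sum_{k\le b}(\ell(k+1)-\ell(k))\Big(\sum_{t=1}^TX_k(t)-TX_k(T)\Big).$$

The expectation of this is at most $\frac13\log n\cdot\max_{k\le b_0}\mathcal X_k$. Substitute into (15), divide by $\log n$, and use (6) and Lemma 3:

$$\frac L2\mathbb EV_b+\frac{\mathcal R_b}{4\log n}+\frac34\mathcal X_b\le\frac13\max_{k\le b_0}\mathcal X_k+C\eta\Lambda T^2.$$

By (3), $V_b\ge0$. Choosing the $b$ that maximizes $\mathcal X_b$ therefore shows that $\max_k\mathcal X_k\le C\eta\Lambda T^2$. The other two bounds follow. Q.E.D.

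### 3.5 Speed of Learning

To obtain the sharper time-averaged rate we need one more lemma. Let $S_k(t)=(m_tp_k^*-A_k(t))^+=m_t\xi_k^-(t)/n$ be the shortfall at $k$. A large shortfall takes time to build up. During that time, either lower numbers win too often or the winning number repeatedly passes over $k$.

**Lemma 5** *For $k\le b_0$,*

$$\sum_{t=1}^{T-1}S_k(t)\le4(1+a)Tp_k^*+\frac{8p_k^*}{Q_k^*}\sum_{t=1}^{T}X_k(t)+\frac4{Q_k^*}\sum_{s<T}1\{u_s>k\}S_k(s).$$

**Proof.** For an integer $r\ge1$, call $t\in\{1,\dots,T-1\}$ *$r$-short* if

$$a+2X_k(t)/Q_k^*\le r\le S_k(t)/(4p_k^*).$$

In that case $4r\le m_t\le r+2t$, so $r\le t$. The shortfall rises by at most $2p_k^*$ per round, so $S_k(s)\ge2rp_k^*$ for $t-r\le s<t$. The number of these rounds with $u_s>k$ is

$$rQ_k^*-X_k(t)+X_k(t-r)\ge rQ_k^*/2.$$

Each $s$ belongs to at most $r$ such intervals. Hence the number of $r$-short rounds is at most

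$$\frac2{Q_k^*}\,\#\{s<T:u_s>k,\ S_k(s)\ge2rp_k^*\}.$$

Sum over $r$. Each $t$ is counted at least $S_k(t)/(4p_k^*)-a-1-2X_k(t)/Q_k^*$ times, and each $s$ at most $S_k(s)/(2p_k^*)$ times. Multiplying by $4p_k^*$ gives the result. Q.E.D.

We can now prove the main result.

**Proposition 1** *Consider the Poisson LUPI game with $K\ge n$. Suppose that $\varphi$ is positive definite, that (4) holds, and that $\eta\le1/2$. Then*

$$\textbf{(a)}\quad\mathbb E\,d(T)\le C\sqrt{\eta\log(1/\eta)},$$

$$\textbf{(b)}\quad\mathbb E\,\bar d(T)\le C\left(\eta\log^2(1/\eta)+\sqrt{\frac{\eta\log(1/\eta)}{\log n}}\right),$$

*where $C$ depends only on $\varphi$.*

**Proof.** Since $d\le1$, we may assume that $\eta$ is small enough for the lemmata to apply. Take $b=b_0$.

(a) We have $A_k(T)/T\le(1+\eta)p_k(T)$. So by (6),

$$d(T)\le3\eta+\frac1T\sum_{k\le b}(Tp_k^*-A_k(T))^+.$$

On $\{1,\dots,b\}$ we have $A(T)\ge\kappa*M$ and $p^*\le\kappa*q$. By the Cauchy–Schwarz inequality and (3), the sum is at most

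$$\sqrt b\,\|\kappa*(M-Tq)\|_2\le\sqrt{bV_b}.$$

Now use $b\le4L/3$, Jensen's inequality and Lemma 4.

(b) By (2), $g(y_k)\ge y_k/(4nQ_k^*)$. Hence

$$\frac{p_k^*}{Q_k^*}\le4g(y_k),\qquad\frac{S_k(s)}{Q_k^*}\le\frac{6\,m_s\,g(y_k)\,\xi_k^-(s)}{\log n}.$$

Sum the inequality of Lemma 5 over $k\le b$ and take expectations. The first term contributes at most $8\eta T^2$. By (6) and Lemma 4, the second contributes at most $C\eta\Lambda^2T^2$. By the Cauchy–Schwarz inequality, the third contributes at most

$$\frac{C\sqrt{\mathcal R_b}}{\log n}\Big(T\sum_{k\le b}g(y_k)\,\mathbb E[T-N_k(T)]\Big)^{1/2}.$$

Lemma 3 gives $T-N_k(T)\le TQ_k^*+B$. Also $\sum_kg(y_k)Q_k^*\le1$ and $\Lambda\,\mathbb EB\le CT$. So the third contribution is at most $CT^2\sqrt{\eta\Lambda/\log n}$.

Finally, by (6) and (7),

$$t\,d(t)\le J+m_td(t)\le J+4\eta T+\sum_{k\le b}S_k(t).$$

Sum over $T/2\le t<T$, take expectations, and divide by $T^2$. Q.E.D.

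**Corollary 1** *Let $\varphi$ be positive definite, $a=1$, $c=0$, and $A_k(0)\ge\alpha/n$ for $k\le n$, where $0<\alpha\le1$. Let $T\ge100$ and $W=\lceil L/\sqrt T\rceil$. Then for all $K\ge n\ge(T+1)^2/\alpha^2$,*

$$\mathbb E\,d(T)\le C\,T^{-1/4}\sqrt{\log T}.$$

*Moreover, $\limsup_{n\to\infty}\mathbb E\,\bar d(T)\le C\,T^{-1/2}\log^2T$.*

**Proof.** Condition (4) holds, and $2T^{-1/2}\le\eta\le5T^{-1/2}$. Q.E.D.

When (4) holds for every $T$, Proposition 1 also bounds the long-run expected distance in terms of $W/L+Kc+n^{-1/4}$. This is a quantitative counterpart, for the stochastic process, of Conjecture 2 in Mohlin et al. (2012), which concerns a deterministic dynamic.

## 4 Limits to Learning by Imitation

### 4.1 No Sequence of Winners Teaches Much Faster

Suppose that the announced numbers are chosen by a teacher instead of being generated by the game.

**Proposition 2** *Let $\varphi$ be any similarity function, $a=1$ and $c=0$. There is a constant $C$ such that, if $C\le T\le\sqrt n$, then for all initial attractions and every sequence $u_0,u_1,\ldots\in\{1,\dots,K\}$,*

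$$\bar d(T)\ge\frac1C\min\Big\{1,\ \frac WL+\frac L{WT}\Big\}.$$

**Proof.** Suppose first that $W/L\le T^{-1/2}$, so that $L/(WT)$ is the larger term. Let $Z(t)=A(t)-m_tp^*$. Its entries sum to zero, and $\|Z(t)\|_1=2(t+1)d(t)$. Put $r=\lfloor\min\{L/W,T\}/8\rfloor\ge1$.

Any $r$ windows cover at most $L/4$ numbers, which have equilibrium probability at most $1/2$. At all other numbers, $Z(t+r)-Z(t)=-rp^*$. Hence $\|Z(t+r)-Z(t)\|_1\ge r$, and

$$d(t)+d(t+r)\ge\frac r{2T}\qquad\text{whenever }t+r<T.$$

Summing over $T/2\le t<3T/4$ proves the claim in this case.

Suppose next that $W/L>T^{-1/2}$. We show that the windows cannot reproduce the sharp upper edge of the equilibrium. Let $b$ be the largest $k$ with $y_k\ge\frac12\log n$. By (2), $1-P_b^*\le n^{-1/2}$ and $L/4\le b\le2L$. Fix $\varepsilon\in(0,1/8)$ and let $j=\lceil\varepsilon W\rceil$. For large $T$ we have $j\le2\varepsilon W$. For $T/2\le t<T$,

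$$\sum_{b-j<k\le b}(p_k(t)-p_{k+j}(t))\ge\frac j{2L}-n^{-1/2}-2d(t).\tag{16}$$

We may assume that $d(t)\le W/L$. Only announcements within $2W$ of $b$ contribute to the left side. Their windows lie within $3W$ of $b$, so there are at most $m_t(14W/L+d(t))\le15m_tW/L$ of them.

Let $\zeta$ be the largest change of $\varphi$ over a distance $2\varepsilon$. Each such announcement contributes at most $Cj\zeta/(Wm_t)$, and the initial attractions contribute at most $2/T$. By uniform continuity we can choose $\varepsilon$, depending only on $\varphi$, so that the left side of (16) is at most $j/(4L)+2/T$. Then

$$2d(t)\ge\frac{\varepsilon W}{4L}-\frac3T\ge\frac{\varepsilon W}{8L}$$

for large $T$. Q.E.D.

Under the initial conditions of Corollary 1, the probability that all $T$ rounds have a winner tends to one as $n\to\infty$. Since $W/L+L/(WT)\ge2T^{-1/2}$, the time-averaged rate in that corollary is optimal over all windows, up to the factor $\log^2T$. Similarity is also indispensable. With $W=1$, the average distance is bounded away from zero throughout the range of Proposition 2.

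### 4.2 The Shape of the Similarity Function

**Proposition 3** *Suppose that the similarity function $\varphi$ is not positive definite. Then there is $\delta>0$ with the following property. For each $h\in(0,\delta)$, let $W=\lceil hL\rceil$ and $c=0$. There are initial attractions with total weight $a=h^{-2}$, and with $A_k(0)\ge a/(2n)$ for $k\le n$, such that*

$$\lim_{n\to\infty}\Pr\big(d(t)\ge\delta\text{ for all }t\le e^{\delta/h}\big)=1.$$

**Proof.** Choose $\omega>0$ with $\hat\varphi(\omega)/\hat\varphi(0)=-\mu<0$. Since $\varphi$ is a mixture of indicators of symmetric intervals, this ratio is an average of values of $(\sin v)/v$. Hence $\mu\le1/\pi<1/3$.

Let $I=\{1,\dots,\lfloor\beta L\rfloor\}$, where $\beta\le1/4$ is fixed below and $h\le\beta$. Write $H_t(k)=LA_k(t)$, so that $x_k(t)=H_t(k)\log n/m_t$. Set

$$H_0(k)=a\big(1+\mu-\mu\cos(\omega k/W)\big)\qquad(k\in I).$$

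This uses at most half of the weight $a$. Spread the rest evenly over the other numbers $k\le n$. Then (4) holds for any fixed horizon once $n$ is large.

*Step 1: the winning number.* Over any fixed horizon, with probability tending to one, every round has a winner and satisfies:

(i) $H_t(u_t)\le m_t+1$;

(ii) if $u_t\notin I$, then $H_t\ge m_t-1$ on $I$.

The existence of a winner follows from (4), as in Section 3.2. For (i), the numbers with $H_t>m_t+1$ win with total probability at most $n\cdot n^{-1-1/m_t}\to0$.

For (ii), note that on $I$ the function $H_t$, viewed as a function of $k/L$, has a modulus of continuity that is independent of $n$ and of the history. So if $H_t<m_t-1$ somewhere in $I$, then $H_t<m_t-1/2$ at $\varepsilon L$ or more numbers in $I$, with $\varepsilon>0$ independent of $n$. Each of these is unique with probability at least $n^{-1+1/(2m_t)}$. Hence $u_t\in I$ with probability tending to one.

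From now on we work on this event, where $m_t=a+t$. Note that $1/h\le hm_t$.

*Step 2: no large shortfall arises in $I$.* Choose $\theta>0$ with $\varphi(\theta)\ge1/2$. Divide $I$ into consecutive blocks of $\lfloor\theta W\rfloor$ numbers, the last possibly shorter. There are at most $C\beta/h$ blocks. A winner in a block raises $H$ by at least $1/(5h)$ throughout that block. By (i), each block therefore contains at most $6hm_t$ winners before round $t$.

Let $\sigma$ be the last round before $t$ with a winner outside $I$, or $0$ if there is none. Then $H_\sigma\ge m_\sigma-1$ on $I$. By (i), each block receives at most $1+5h(t-\sigma+1)$ winners strictly between rounds $\sigma$ and $t$. Thus

$$t-\sigma-1\le C\beta\,(1/h+t-\sigma+1).$$

Fix $\beta$ so that $C\beta\le1/2$. Then $t-\sigma\le C/h$, and so

$$H_t\ge m_t-C/h\quad\text{on }I.\tag{17}$$

*Step 3: the initial clustering persists.* Define

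$$M_0(k)=\frac aL\big(1+\mu+\cos(\omega k/W)\big)$$

on $I$, and $M_0=0$ elsewhere. Obtain $M_t$ by adding a unit mass at each winner in $I$ before round $t$. Let $\nu_t\le m_t$ be the total mass of $M_t$, and put

$$G_t=L\langle M_t,\kappa*M_t\rangle-2m_t\nu_t.$$

We have $\sum_i\kappa(i)\cos(\omega i/W)\to-\mu$. So for large $n$, $L\kappa*M_t\le H_t+1$ on $I$. Also $L\kappa*M_t\ge H_t-1$ at points of $I$ more than $2W$ from both ends. By Step 2, the remaining points carry $M_t$-mass at most $Chm_t$. Together with (17), this gives

$$G_t\ge-m_t\nu_t-Chm_t^2.\tag{18}$$

By (i), a winner in $I$ raises $L\langle M_t,\kappa*M_t\rangle$ by at most $2m_t+C/h$. Hence, using (18),

$$G_{t+1}\le G_t-2\nu_t+C/h\le(1+2/m_t)G_t+Chm_t.$$

Since $G_t\ge-2m_t^2$, it follows that $G_{t+1}/m_{t+1}^2\le G_t/m_t^2+Ch/m_t$. Averaging over the cosine,

$$G_0/a^2\le\beta\big[(1+\mu)^2-\mu/2-2(1+\mu)\big]+Ch\le-\beta(1+\mu/6)+Ch,$$

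where we used $\mu<1/3$. Summing the increments and applying (18) once more,

$$\nu_t/m_t\ge\beta(1+\mu/6)-Ch\big(1+\log(1+t)\big).$$

The numbers up to $\beta L+W$ have probability at least $\nu_t/m_t-Ch$ under $p(t)$. By Lemma 1, they have probability at most $\beta+2h$ under $p^*$ for large $n$. So for $h<\delta$ and $t\le e^{\delta/h}$ we have $d(t)\ge\beta\mu/6-C\delta$. This is at least $\delta$ when $\delta$ is small. Q.E.D.

**Example 1** The parabola $\varphi(v)=(1-v^2)^+$ has $\hat\varphi(2\pi)<0$, so Proposition 3 applies. Keep the same window size and initial attractions, but use the triangle instead. Then for large $n$, Proposition 1 gives an expected distance of $O(\sqrt{h\log(1/h)})$ in round $\lceil h^{-3}\rceil$.

## 5 Concluding Discussion

One public number per round can bring an arbitrarily large population close to the LUPI equilibrium in a bounded number of rounds. In large populations the game selects these numbers almost as well as an informed teacher could. Among the similarity functions considered here, the guarantee of Proposition 1 holds exactly for the positive definite ones.

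The results have limits. They concern the distribution of play, and do not exclude that some numbers win much more often per bet than others. They use the proportional choice rule, whereas Mohlin et al. (2012) also estimate a precision parameter. The window must be a small but not negligible fraction of $n/\log n$, and we do not model how players arrive at that scale.

Finally, our constants are not sharp enough to certify a numerical fit to the Swedish data. As an indication of scale only, $n=53{,}783$ and $T=49$ give $L/\sqrt T\approx705$. The window estimated by Mohlin et al. (2012) is 344.

## References

Arieli, I. and Young, H. P. (2016), 'Stochastic learning dynamics and speed of convergence in population games', *Econometrica* **84**(2), 627–676.

Blackwell, D. (1956), 'An analog of the minimax theorem for vector payoffs', *Pacific Journal of Mathematics* **6**(1), 1–8.

Brown, L. and Steinerberger, S. (2019), Positive-definite functions, exponential sums and the greedy algorithm: A curious phenomenon. arXiv:1908.11228.

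Chen, Y., Welling, M. and Smola, A. (2010), Super-samples from kernel herding, *in* 'Uncertainty in Artificial Intelligence'. arXiv:1203.3472.

Hart, S. and Mansour, Y. (2010), 'How long to equilibrium? The communication complexity of uncoupled equilibrium procedures', *Games and Economic Behavior* **69**(1), 107–126.

Kreindler, G. E. and Young, H. P. (2013), 'Fast convergence in evolutionary equilibrium selection', *Games and Economic Behavior* **80**, 39–67.

Massart, P. (1990), 'The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality', *Annals of Probability* **18**(3), 1269–1283.

Mertikopoulos, P. and Sandholm, W. H. (2024), Nested replicator dynamics, nested logit choice, and similarity-based learning. arXiv:2407.17815.

Mohlin, E., Östling, R. and Wang, J. T.-y. (2012), Learning by imitation in theory, field, and lab. Preliminary draft, July 20.

Mohlin, E., Östling, R. and Wang, J. T.-y. (2020), 'Learning by similarity-weighted imitation in winner-takes-all games', *Games and Economic Behavior* **120**, 225–245.

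Östling, R., Wang, J. T.-y., Chou, E. Y. and Camerer, C. F. (2011), 'Testing game theory in the field: Swedish LUPI lottery games', *American Economic Journal: Microeconomics* **3**(3), 1–33.

Pigolotti, S., Bernhardsson, S., Juul, J., Galster, G. and Vivo, P. (2012), 'Equilibrium strategy and population-size effects in lowest unique bid auctions', *Physical Review Letters* **108**, 088701.

Pigolotti, S., López, C. and Hernández-García, E. (2007), 'Species clustering in competitive Lotka–Volterra models', *Physical Review Letters* **98**, 258101.

Sarin, R. and Vahid, F. (2004), 'Strategy similarity and coordination', *Economic Journal* **114**, 506–527.

## Appendix A: A Fixed Number of Players

Fast learning does not rely on population uncertainty, although our bound without it has an extra term that vanishes slowly in $n$.

**Proposition 4** *Suppose that exactly $n$ players take part in each round, and that the other assumptions of Proposition 1 hold. Then for any symmetric equilibrium $\tilde p$ of the $n$-player game,*

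$$\mathbb E\,\|p(T)-\tilde p\|\le C\sqrt{\eta+\frac{\log\log n}{\log n}}.$$

**Proof.** We may assume that $n$ is large. Let $\varepsilon=4\log\log n/\log n$ and $b=\lceil(1+3\varepsilon)L\rceil$. We first record two facts about $n$ or $n-1$ players who use a strategy $p$, with $x_k=np_k$.

First, number $k$ is unique with probability at most $e^2g(x_k)$. With $\bar x=(1+\varepsilon)\log n$, this gives

$$\mathbb E[x_u1\{u<\infty\}]\le\bar x+e^2ng(\bar x)\le(1+2\varepsilon)\log n.\tag{19}$$

Second, at least $\varepsilon L$ numbers $k\le b$ have $x_k\le(1-\varepsilon)\log n$. With a Poisson population of mean $n$ or $n-1$, each is unchosen with probability at least $n^{\varepsilon-1}$. For $p=p(t)$ and mean $n$, each is also unique with at least that probability, by (4). The probability that none is unchosen, or that none is unique, is therefore in each case at most $\exp(-\varepsilon Ln^{\varepsilon-1})\le e^{-\log^2n}$.

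Conditioning the population size to equal its mean multiplies probabilities by at most $e\sqrt n$. Hence $\Pr(u_t>b)\le1/n$ in the learning process. Also, for any $p$, $n-1$ players leave some $k\le b$ unchosen with probability at least $1-1/n$.

*The learning process.* Define $M$ and $V_b$ as in Section 3.4, but with $q=1/L$ on $(-W,b+W]$. By (3), (12) and (19),

$$L\,\mathbb EV_b\le TL\kappa(0)+2(1+2\varepsilon)\sum_{s<T}\mathbb Em_s-2T^2\Big(1-\frac1n\Big)+T^2\frac{b+2W}L\le C(\eta+\varepsilon)T^2.$$

As in the proof of Proposition 1(a),

$$\mathbb E\sum_{k\le b}(1/L-p_k(T))^+\le C\sqrt{\eta+\varepsilon}.\tag{20}$$

*The equilibrium.* Let $v\le1/n$ be the payoff at $\tilde p$, and let $n-1$ opponents play $\tilde p$. With probability at least $1-1/n$, there is a lowest $k\le b$ chosen by at most one of them.

If none of them chose it, a player picking $k$ would win. This case therefore has probability at most $bv\le b/n$. Otherwise $k$ wins unless the last player also picks it, which by (19) has probability at most $2/L$. So in equilibrium $\Pr(u\le b)\ge1-\varepsilon$.

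Since $\Pr(u=k)=nv\tilde p_k$, it follows that $\sum_{k\le b}\tilde p_k\ge1-\varepsilon$ and $v\ge1/(2n)$. If $\tilde p_k>0$, then $v\le(1-\tilde p_k)^{n-1}$, so $\tilde p_k\le\log(2n)/(n-1)\le(1+\varepsilon)/L$. Therefore

$$\|p(T)-\tilde p\|\le C\varepsilon+\sum_{k\le b}(1/L-p_k(T))^+,$$

and (20) completes the proof. Q.E.D.
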